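\documentclass[conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Existence Proof for\\ Symmetric Superimposed Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Emad, Shen and Milenkovic that, for each $m\geq2$ and all sufficiently large $n$, there is a symmetric $m$-disjunct code of length $n$ with $\lfloor AB^n\rfloor$ codewords, where $A^m=m!/(e(m+1)^2)$ and $B^m=2^m/(2^m-1)$. Words are drawn at random one at a time, and a union bound is applied at the first step where the probability of still having a code falls sharply. Neither the local lemma nor expurgation is used. The argument adapts a counting idea of Rosenfeld, and it also gives the companion theorem on $2$-separable codes of large length. The bounds themselves are not new.
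\end{abstract}

\section{Introduction}

In group testing, a few defective subjects are to be found in a large population by testing pools of subjects~\cite{D43}. When the pools are fixed in advance, each subject is described by a binary word recording the pools that contain it. Kautz and Singleton~\cite{KS64} introduced disjunct and separable codes as families of such words from which the defectives can always be recovered.

A \emph{symmetric} test has three outcomes, according to whether its inputs are all zero, all one, or mixed~\cite{SKB71}. Emad, Shen and Milenkovic~\cite{ESM11} studied the corresponding codes. Their main theorem gives, for fixed strength $m\geq2$ and large length, a symmetric $m$-disjunct code of an explicit exponential size. Its proof rests on the Lov\'{a}sz Local Lemma.

The same codes are known as binary frameproof codes~\cite{BS98} and as $(m,1)$-separating systems. The simplest earlier existence proofs that we know of use expurgation: too many random words are drawn, and the offending ones are removed. This was done for $m=2$ by Erd\H{o}s and F\"{u}redi~\cite{EF83}, in geometric language, and for all $m$ by Stinson, Wei and Chen~\cite{SWC08} and by Shangguan, Wang, Ge and Miao~\cite{SWGM14}. Rates higher than that of~\cite{ESM11} are available from biased or constant-weight ensembles~\cite{SWGM14,DVPS14} and, for $m=2$, from algebraic geometry~\cite{R13}.

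Our aim is a simpler proof of the theorem of~\cite{ESM11}, with its constant intact. We borrow the main step of the counting method of Rosenfeld~\cite{R20}, which grew out of the power series method for pattern avoidance and was put in general form by Wanless and Wood~\cite{WW20}. In that step, a failed extension of a valid object is split into a forbidden part and a smaller valid object. For identically distributed codewords, the probability of being valid depends only on the number of words. The induction over substructures in~\cite{R20,WW20} can therefore be replaced by the choice of a single index, and this index is itself the size of the code. We are not aware of an earlier proof of this kind for these codes.

Section~\ref{sec:codes} recalls the definitions and proves the bounds for disjunct and for separable codes. Section~\ref{sec:comparison} compares the argument with the earlier ones.

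\section{Existence of Symmetric Superimposed Codes}\label{sec:codes}

Throughout, a \emph{word} is an element of $\{0,1\}^n$ and a \emph{code} is a set of words. The first two definitions are those of~\cite{ESM11}.

\begin{defin}
\emph{Ternary addition} on $\{0,1,2\}$ is given by $a+a=a$, and $a+b=2$ for $a\neq b$. Vectors are added coordinatewise, and $\mathbf{u}$ is \emph{included} in $\mathbf{v}$ if $\mathbf{u}+\mathbf{v}=\mathbf{v}$.
\end{defin}

Thus a word is included in a sum of words exactly when, in every coordinate, it agrees with at least one summand.

\begin{defin}
Let $\mathcal{X}$ and $\mathcal{Y}$ range over the nonempty sets of at most $m$ codewords. A code is \emph{symmetric $m$-disjunct} if $\sum\mathcal{X}$ is included in $\sum\mathcal{Y}$ only when $\mathcal{X}\subseteq\mathcal{Y}$. It is \emph{symmetric $m$-separable} if $\sum\mathcal{X}=\sum\mathcal{Y}$ only when $\mathcal{X}=\mathcal{Y}$.
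\end{defin}

Both properties pass to subcodes.

\subsection{Symmetric Disjunct Codes}

\begin{defin}
We say that $m+1$ words, not necessarily distinct, \emph{conflict} if one of them is included in the sum of the other $m$. A list of words is \emph{good} if no $m+1$ of its entries conflict.
\end{defin}

A good list with more than $m$ entries is a symmetric $m$-disjunct code. Indeed, extra summands preserve inclusion, so no entry is included in a sum of $m$ or fewer others; in particular, the entries are distinct. If $\sum\mathcal{X}$ is included in $\sum\mathcal{Y}$, then so is every member of $\mathcal{X}$, and hence $\mathcal{X}\subseteq\mathcal{Y}$.

The following is Theorem~1 of~\cite{ESM11}, with an explicit condition in place of $n\to\infty$.

\begin{theorem}\label{thm:disjunct}
Let $m\geq2$, and put
\[
A=\left[\frac{m!}{(m+1)^2e}\right]^{1/m},\qquad
B=\left[\frac{2^m}{2^m-1}\right]^{1/m}.
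\]
If $n$ is so large that $AB^n\geq m$, then for every positive integer $N\leq AB^n$ there is a symmetric $m$-disjunct code of length $n$ with $N$ codewords. In particular, the rate $\log_2B$ is attained as $n\to\infty$.
\end{theorem}

\begin{IEEEproof}
Draw words $\mathbf{x}_1,\mathbf{x}_2,\ldots$ independently and uniformly. In each coordinate, a given word differs from all of $m$ given others with probability $2^{-m}$. So $m+1$ of the words conflict with probability
\[
p\leq(m+1)(1-2^{-m})^n=(m+1)B^{-mn}.
\]

Let $P_j$ be the probability that $\mathbf{x}_1,\ldots,\mathbf{x}_j$ is good. Then $P_0=\cdots=P_m=1$, and $P_j=0$ for large $j$, since a long list repeats a word. Let $k$ be the first index with
\[
P_{k+1}<\frac{m}{m+1}\,P_k .
\]
Then $k\geq m$ and $P_k>0$, and $P_{k-m}\leq(1+\frac1m)^mP_k$ because $k$ is the first.

If the list is good up to $\mathbf{x}_k$ but not up to $\mathbf{x}_{k+1}$, then $\mathbf{x}_{k+1}$ conflicts with some $m$ earlier words, while the other $k-m$ earlier words form a good list. For a fixed choice of the $m$ positions, these two events involve disjoint sets of draws and are independent. Hence
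\begin{align}
\frac{P_k}{m+1}<P_k-P_{k+1}&\leq\binom{k}{m}\,p\,P_{k-m}\nonumber\\
&\leq\frac{k^m}{m!}\,p\left(1+\frac1m\right)^{m}P_k.\label{eq:main}
\end{align}
Cancelling $P_k$ and using $(1+\frac1m)^m<e$ gives $k>AB^n\geq m$. As $P_k>0$, a good list of $k$ words exists, and any $N$ of them form the required code.
\end{IEEEproof}

\begin{remark}\label{rem:slack}
If $(1+\frac1m)^m$ is not replaced by $e$, then \eqref{eq:main} gives $k>c_mAB^n$, where $c_m=e^{1/m}m/(m+1)>1$ does not depend on $n$. The conclusion therefore also holds, for large $n$, when the asymptotic hypothesis of~\cite{ESM11} is read as $N\leq(1+o(1))AB^n$.
\end{remark}

\begin{remark}
With Boolean OR in place of ternary addition, a coordinate prevents an inclusion with probability $2^{-m-1}$, and nothing else in the proof changes. Theorem~\ref{thm:disjunct} thus holds for classical disjunct codes with $B^m=2^{m+1}/(2^{m+1}-1)$. This is the existence claim in Remark~1 of~\cite{ESM11}.
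\end{remark}

\subsection{Symmetric Separable Codes}

Inequality \eqref{eq:main} also yields Theorem~2 of~\cite{ESM11}.

\begin{theorem}
Let $N\leq(1+o(1))(2e)^{-1/3}(8/3)^{n/3}$. For all sufficiently large $n$, there is a symmetric $2$-separable code of length $n$ with $N$ codewords.
\end{theorem}

\begin{IEEEproof}
Say now that four words conflict if they split into two pairs with equal sums, and that a list is good if no four entries conflict. The sum of two random bits equals $0,1,2$ with probabilities $\frac14,\frac14,\frac12$, so two independent sums agree with probability $\frac38$. There are three splittings, whence $p\leq3(3/8)^n$.

Four entries $\mathbf{u},\mathbf{u},\mathbf{v},\mathbf{v}$ conflict, whether or not $\mathbf{u}=\mathbf{v}$. A good list of $j$ entries therefore contains at least $j-2$ distinct words, and $P_j=0$ for large $j$. These distinct words form a $2$-separable code. Indeed, the sum of two of them contains the symbol $2$ and so is not a word. Also, $\mathbf{u}+\mathbf{v}=\mathbf{u}+\mathbf{w}$ forces $\mathbf{v}=\mathbf{w}$, and disjoint pairs have different sums because the list is good.

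The choice of $k$ and the derivation of \eqref{eq:main} now apply unchanged, with $3$ in place of $m$. They give $P_k>0$ and
\[
k>\tfrac34\,2^{-1/3}(8/3)^{n/3}.
\]
Since $\frac34>e^{-1/3}$, we have $k-2\geq N$ for large $n$.
\end{IEEEproof}

\section{Comparison with Earlier Proofs}\label{sec:comparison}

Each of the probabilistic proofs starts from the probability of a single violation. They differ in how a code is obtained from it.

The proof in~\cite{ESM11} counts the dependencies among $\binom{N}{m+1}$ events, makes two asymptotic estimates, and invokes the local lemma. All of this, including the proof of the local lemma, is replaced by \eqref{eq:main}. That inequality is the analogue for codes of the inductive step in~\cite[Lemma~4]{WW20}, and the ratio $m/(m+1)$ appears in~\cite[Theorem~9]{WW20} for independent transversals. No result of~\cite{WW20} is used here.

Expurgation has two stages. One fixes a trial size $M>N$, bounds the expected number of violations, and selects an outcome no worse than the average. One then deletes a word from each violation and counts what remains. The convenient choice $M=2N$, made in~\cite{SWGM14}, does not reach the constant $A$ for large $m$ when the bits are unbiased. The bound $(1-1/m!)B^n$ of~\cite{SWC08} reaches it only for $m\leq4$, because $A>1$ for $m\geq5$. To cover every $m$ with unbiased bits, one tunes $M$ to about $(1+1/m)N$ and rounds it to an integer.

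The proof of Theorem~\ref{thm:disjunct} has one stage. It needs no trial size, expectation, deletion or rounding, and its only choice is the threshold $m/(m+1)$. Expurgation is already short, so the saving over it is much smaller than the saving over the local lemma. The gain is in simplicity alone: tuned expurgation, in the manner of Spencer~\cite{S72}, gives asymptotically a constant larger than that of Remark~\ref{rem:slack} by the factor $(m+1)^{1/m}$.

\begin{thebibliography}{99}

\bibitem{D43}
R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.

\bibitem{KS64}
W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.

\bibitem{SKB71}
M.~Sobel, S.~Kumar, and S.~Blumenthal, ``Symmetric binomial group-testing with three outcomes,'' in \emph{Purdue Symp. Statistical Decision Theory and Related Topics}, 1971.

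\bibitem{ESM11}
A.~Emad, J.~Shen, and O.~Milenkovic, ``Symmetric group testing and superimposed codes,'' arXiv:1108.2996, 2011.

\bibitem{BS98}
D.~Boneh and J.~Shaw, ``Collusion-secure fingerprinting for digital data,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~1897--1905, 1998.

\bibitem{EF83}
P.~Erd\H{o}s and Z.~F\"{u}redi, ``The greatest angle among $n$ points in the $d$-dimensional Euclidean space,'' \emph{Ann. Discrete Math.}, vol.~17, pp.~275--283, 1983.

\bibitem{SWC08}
D.~R. Stinson, R.~Wei, and K.~Chen, ``On generalized separating hash families,'' \emph{J. Combin. Theory Ser. A}, vol.~115, pp.~105--120, 2008.

\bibitem{SWGM14}
C.~Shangguan, X.~Wang, G.~Ge, and Y.~Miao, ``New bounds for frameproof codes,'' arXiv:1411.5782, 2014.

\bibitem{DVPS14}
A.~G. D'yachkov, I.~V. Vorobyev, N.~A. Polyanskii, and V.~Yu. Shchukin, ``Symmetric disjunctive list-decoding codes,'' arXiv:1410.8385, 2014.

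\bibitem{R13}
H.~Randriambololona, ``$(2,1)$-separating systems beyond the probabilistic bound,'' \emph{Israel J. Math.}, vol.~195, pp.~171--186, 2013.

\bibitem{R20}
M.~Rosenfeld, ``Another approach to non-repetitive colorings of graphs of bounded degree,'' \emph{Electron. J. Combin.}, vol.~27, no.~3, 2020.

\bibitem{WW20}
I.~M. Wanless and D.~R. Wood, ``A general framework for hypergraph colouring,'' arXiv:2008.00775, 2020.

\bibitem{S72}
J.~Spencer, ``Tur\'{a}n's theorem for $k$-graphs,'' \emph{Discrete Math.}, vol.~2, pp.~183--186, 1972.

\end{thebibliography}

\end{document}
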